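# Monotonicity of circular correlation for wrapped geometric distributions on a discrete torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired directions recorded on a finite compass can be modeled by the bivariate wrapped geometric (BWG) distribution or by its generalization with real-valued locations (BGWG). Dhakad, Jha and Mukherjee proved for the BWG distribution that the Jupp–Mardia correlation grows as the dependence parameter $\rho$ moves away from zero. They asserted the same for the BGWG distribution on numerical evidence. We extend their theorem, with strict monotonicity, to arbitrary symmetric base distributions, and we show that the BGWG assertion is false on every $m_1\times m_2$ grid. We then prove corrected versions. The correlation increases on $[0,1]$ whenever $m_1,m_2\ge 8$. It increases on $[0,2/3]$ for all parameter values if and only if $1/m_1+1/m_2\le 1/2$. It decreases on $[-1+K/m^2,0]$, where $m=\min(m_1,m_2)$ and $K$ is an absolute constant, and the order $m^{-2}$ is optimal when $m_1$ and $m_2$ are comparable.

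## 1 Introduction

Wind directions and other angular measurements are commonly reported on a compass with 8, 16 or 36 points. A pair of such measurements is a point of a discrete torus, and a model for the pair usually has one parameter that is meant to describe association. This parameter can be read as a strength of association only if an accepted correlation coefficient is monotone in it.

Jupp and Mardia (1980) defined a circular correlation coefficient as the sum of the squared canonical correlations between two unit vectors. Circular analogues of copulas, and their dependence measures, were studied by Jones et al. (2015). Chakraborty and Wong (2018) computed two other coefficients for the von Mises sine and cosine models and examined their signs. Constructions of discrete circular distributions are treated by Mardia and Sriram (2023).

The closest work is that of Dhakad et al. (2026), who introduced the BWG and BGWG distributions. In these models $\rho$ changes the marginal distributions as well as the dependence, so monotonicity is not automatic. Their Theorem 4 shows that the Jupp–Mardia coefficient of the BWG distribution decreases on $[-1,0]$ and increases on $[0,1]$. The proof uses symmetry, closed-form moments and the positivity of a polynomial of degree eight. For the BGWG distribution, which is the model they mainly use for their wind data, the same property appears in their Remark 1, supported by numerical checks for $m_1,m_2\le600$. In the related cylindrical model of Dhakad and Jha (2026), the growth of correlation with the dependence parameter is also studied numerically.

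We approach the question through a formula for the derivative of the coefficient that holds for arbitrary base distributions. It shows that the BWG theorem is a consequence of symmetry alone. When symmetry is lost, as in the BGWG distribution, monotonicity can fail, and the formula lets us locate the failure. Two questions remain open here. We do not settle the range $2/3<\rho\le1$ for all grids with $\min(m_1,m_2)\le7$, and our constant $K$ is not explicit.

Section 2 defines the models. Section 3 gives the derivative formula and the moment bounds that we need. Section 4 states the monotonicity results, and Section 5 concludes. The proofs are collected in the appendices.

## 2 Bivariate models with a cosine interaction

### 2.1 Wrapped geometric distributions

Let $m_1,m_2\ge3$, $q,s\in(0,1)$, $\alpha\in[0,m_1)$, $\beta\in[0,m_2)$, $\delta\in\{-1,1\}$ and $\rho\in[-1,1]$. The BGWG distribution of $(X_1,X_2)$ has probability mass function

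$$
P\Big(\frac{2\pi k}{m_1},\frac{2\pi l}{m_2}\Big)\propto\big(q^{\zeta_1}+q^{m_1-\zeta_1}\big)\big(s^{\zeta_2}+s^{m_2-\zeta_2}\big)\Big(1+\rho\cos\Big(\frac{2\pi\zeta_1}{m_1}-\delta\frac{2\pi\zeta_2}{m_2}\Big)\Big)\tag{1}
$$

for integers $0\le k<m_1$ and $0\le l<m_2$, where $\zeta_1=(k-\alpha)\bmod m_1$ and $\zeta_2=(l-\beta)\bmod m_2$. Integer values of $\alpha$ and $\beta$ give the BWG distribution. We write $\gamma_i=\pi/m_i$.

### 2.2 General base distributions

Let $\mu$ and $\nu$ be distributions on the unit circle of $\mathbb R^2=\mathbb C$, each with at least three support points. We call them the base distributions. Throughout, $E$ denotes expectation for **independent** $U\sim\mu$ and $V\sim\nu$. Put

$$
a=EU,\qquad b=EV,\qquad c=a\cdot b,\qquad Z=1+\rho c,
$$

so that $|a|,|b|<1$, and define

$$
P_\rho(du,dv)=Z^{-1}(1+\rho\,u\cdot v)\,\mu(du)\,\nu(dv).\tag{2}
$$

Let $\Sigma_{ij}$ be the $2\times2$ blocks of the covariance matrix of $(U,V)$ under $P_\rho$. The Jupp–Mardia coefficient, written $\rho_1^2$ by Dhakad et al. (2026), is

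$$
R(\rho)=\operatorname{tr}\big(\Sigma_{11}^{-1}\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}\big).
$$

It is unchanged by rotating or reflecting either variable. We may therefore treat (1) as the case of (2) in which $U$ has angle $2\gamma_1\zeta_1$, $V$ has angle $2\delta\gamma_2\zeta_2$, and $\mu,\nu$ are proportional to the first two factors of (1).

## 3 Properties of the model

### 3.1 Derivative of the correlation coefficient

Let $u^\perp$ be the rotation of $u$ through $\pi/2$, and let $\hat u=u/|u|$. Define

$$
\begin{gathered}
w_1=1+\rho\,b\cdot U,\qquad w_2=1+\rho\,a\cdot V,\qquad J=w_1+w_2-\frac{2\rho c}{Z}w_1w_2,\\
S_1=a^\perp\cdot U,\qquad S_2=b^\perp\cdot V,\qquad \Lambda=S_1S_2,\qquad N=(U-a)\cdot(V-b)+\rho\Lambda .
\end{gathered}
$$

Let $\mathcal L_1$ and $\mathcal L_2$ be the spaces of affine functions of $U$ and of $V$, and let $\mathcal H$ be the span of their products. Since $w_1,w_2>0$, there is a unique $\Phi\in\mathcal H$ with

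$$
E[\Phi\Psi w_1w_2]=E[N\Psi]\qquad\text{for all }\Psi\in\mathcal H.\tag{3}
$$

**Lemma 1.** *We have $J>0$, $\Phi\ne0$ and $R(\rho)=\rho^2Z^{-2}E[N\Phi]$. Moreover,*

$$
R'(\rho)=\frac{\rho}{Z^2}\,\mathcal D,\qquad\text{where}\quad\mathcal D=E[J\Phi^2]+2\rho E[\Lambda\Phi].
$$

The proof, in Appendix A, uses the classical expansion of a bivariate law in orthonormal functions of its marginals (Lancaster 1958).

On either side of zero, the task is thus to show that $\mathcal D>0$. This is immediate if $a=0$ or $b=0$, because then $\Lambda=0$. Otherwise, put

$$
\tilde E[\,\cdot\,]=\frac{E[\Lambda^2\,\cdot\,]}{E[\Lambda^2]},\qquad \kappa=\frac{E[S_1U]\cdot E[S_2V]}{E[\Lambda^2]}.
$$

The variables $U$ and $V$ remain independent under $\tilde E$. Let $f_i\in\mathcal L_i$ be the solution of

$$
E[f_i\psi w_i]=E[S_i\psi]\qquad\text{for all }\psi\in\mathcal L_i,\tag{4}
$$

and put $\sigma_i=E[f_iS_i]=E[f_i^2w_i]>0$. The vectors $x=E[f_1(U-a)]$ and $y=E[f_2(V-b)]$ satisfy $a^\perp\cdot x=\sigma_1$ and $b^\perp\cdot y=\sigma_2$. Finally, let

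$$
\xi_1=\frac{\hat b\cdot x}{\hat a^\perp\cdot x},\qquad \xi_2=\frac{\hat a\cdot y}{\hat b^\perp\cdot y}.
$$

**Lemma 2.** *Suppose that $a$, $b$ and $\rho$ are nonzero.*

*(a) For every real $t$,*

$$
\mathcal D\ge\rho^2E[\Lambda^2]\Big\{2t\Big(1+\frac\kappa\rho\Big)-\tilde E\,\frac{(1-tw_1w_2)^2}{J}\Big\}.
$$

*(b) If $c\ne0$, then $E[\Lambda\Phi]=\sigma_1\sigma_2(Z+\xi_1\xi_2)/c$. If $\rho c<0$, then*

$$
\mathcal D\ge\frac{\sigma_1\sigma_2}{c^2}(Z+\xi_1\xi_2)\Big\{\Big(\frac1{\tilde Ew_1}+\frac1{\tilde Ew_2}\Big)(Z+\xi_1\xi_2)-\frac{2\rho c\,\xi_1\xi_2}{Z}\Big\}.
$$

See Appendix B for the proof.

### 3.2 Moments of the wrapped geometric base

The next lemma describes the base $\mu$ of (1). The same statements hold for $\nu$, with the roles of the two variables exchanged.

**Lemma 3.** *Let $L=4q\sin^2\gamma_1/(1-q)^2$.*

*(a) The complex numbers $a$ and $-iE[S_1U]$ are nonzero and have arguments in $[-\gamma_1,\gamma_1]$. Also, $L/(1+L)\le1-|a|\le L+\gamma_1^2$.*

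*(b) If $m_1\ge4$, then $\tilde EU$ lies in the closed sector $|\arg|\le2\gamma_1$, and*

$$
\tilde E[1-\hat a\cdot U]\le4\gamma_1^2+9(1-|a|).
$$

*(c) Let $m_1\ge4$, and let $u_0$ be a support point of $\mu$ nearest to angle $0$. Put*

$$
v=1-u_0\cdot U,\qquad v_0=1-\cos2\gamma_1,\qquad \Pi=\frac{v(v-v_0)}{3-2v_0}.
$$

*Then $\Pi\ge0$ on the support of $\mu$, and $\tilde E\Pi\le1-|a|$.*

See Appendix C for the proof.

Since $E[S_1^2]=a^\perp\cdot E[S_1U]\le|a|\,|E[S_1U]|$, and similarly for $S_2$, part (a) gives

$$
\kappa\ge\frac{\cos(\gamma_1+\gamma_2)}{|a||b|}\qquad\text{whenever }\gamma_1+\gamma_2\le\frac\pi2.\tag{5}
$$

## 4 Monotonicity of the correlation in $\rho$

### 4.1 Symmetric base distributions

**Theorem 1.** *In model (2), suppose that $\mu$ is symmetric about a line through the origin that contains $b$. Then $R$ is strictly decreasing on $[-1,0]$ and strictly increasing on $[0,1]$.*

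See Appendix D for the proof.

The bases may be discrete or continuous, and only one of them needs to be symmetric. Both bases in (1) are symmetric about angle $0$ when $2\alpha$ and $2\beta$ are integers. Hence Theorem 1 contains Theorem 4 of Dhakad et al. (2026).

### 4.2 Failure for the generalized distribution

With general locations, the correlation can almost vanish at a nonzero value of $\rho$.

**Theorem 2.** *Let $m_1,m_2\ge3$ and $\delta\in\{-1,1\}$. Let $\rho_0\in(-1,1)$ be nonzero, with*

$$
\rho_0<-1+\tan\frac\pi{m_1}\tan\frac\pi{m_2}.
$$

*Then there are $\alpha$ and $\beta$ for which the BGWG distribution satisfies*

$$
\lim_{q,s\to0}\frac{R(\rho_0)}{R(\rho)}=0\qquad\text{for every }\rho\in(-1,1)\setminus\{0,\rho_0\}.
$$

See Appendix E for the proof.

In particular, $R(\rho_0)<R(\rho_0/2)$ for small $q$ and $s$. Every grid admits a negative $\rho_0$, so Remark 1 of Dhakad et al. (2026) fails on every grid. The coefficient itself is small in these examples, which makes them easy to miss numerically.

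### 4.3 Positive values of $\rho$

We begin with a sufficient condition that needs no symmetry.

**Theorem 3.** *In model (2), suppose that $E[S_1U]\cdot E[S_2V]\ge0$. Then $R'(\rho)>0$ for every $\rho\in(0,1]$ with $\rho\max(|a|,|b|)\le2/3$.*

See Appendix F for the proof.

For the BGWG distribution, this condition and Theorem 2 meet at the same threshold.

**Theorem 4.** *Consider the BGWG distribution.*

*(a) The coefficient $R$ is strictly increasing on $[0,2/3]$ for all $q,s,\alpha,\beta,\delta$ if and only if $1/m_1+1/m_2\le1/2$. On the other grids, for every $\varepsilon\in(0,1]$, some parameter values make $R$ non-monotone on $[0,\varepsilon]$.*

*(b) If $m_1,m_2\ge8$, then $R$ is strictly increasing on $[0,1]$ for all $q,s,\alpha,\beta,\delta$.*

See Appendix G for the proof.

Up to order, the exceptional grids in (a) are $3\times3$, $3\times4$ and $3\times5$.

### 4.4 Negative values of $\rho$

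On fine grids, the failure in Theorem 2 is confined to a short interval at $-1$.

**Theorem 5.** *There is an absolute constant $K$ such that every BGWG distribution has the following properties, where $m=\min(m_1,m_2)$.*

*(a) If $-1\le\rho<0$ and $1+\rho\,a\cdot b\ge K/m^2$, then $R'(\rho)<0$. In particular, this holds when $-1+K/m^2\le\rho<0$.*

*(b) If $m\ge16$ and $-1/2\le\rho<0$, then $R'(\rho)<0$.*

See Appendix H for the proof.

Let $\varepsilon(m_1,m_2)$ be the infimum of the $\varepsilon\in[0,1]$ for which $R$ decreases on $[-1+\varepsilon,0]$ for all $q,s,\alpha,\beta,\delta$. Theorem 2 gives a lower bound for it, and Theorem 5 gives an upper bound.

**Corollary 1.** *For all $m_1,m_2\ge3$,*

$$
\min\Big(1,\ \tan\frac\pi{m_1}\tan\frac\pi{m_2}\Big)\le\varepsilon(m_1,m_2)\le\frac{K}{\min(m_1,m_2)^2}.
$$

*In particular, $\varepsilon(m,m)$ has exact order $m^{-2}$.*

### 4.5 Interpretation of $\rho$ on the 16-point compass

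For $m_1=m_2=16$, moving $\rho$ away from zero within $[-1/2,1]$ increases the correlation, whatever the fixed values of the other parameters. This range includes the estimate $0.804$ that Dhakad et al. (2026) report for Gwalior and Mangaluru. On the other hand, Theorem 2 applies to every $\rho_0\in(-1,-0.961)$. Their other two estimates, $-0.945$ and $-0.834$, lie between these explicit ranges. At such values, Lemma 1 reduces the sign of $R'$ for a fitted model to a finite linear calculation.

## 5 Conclusion

For a cosine interaction, symmetry of the base distributions about a common axis makes the Jupp–Mardia coefficient strictly monotone on each side of $\rho=0$. Real-valued locations break this symmetry, and monotonicity can then fail near $\rho=-1$ on any grid. It survives for all positive $\rho$ on grids with at least eight directions per coordinate, and for negative $\rho$ outside an interval of length $O(m^{-2})$. It would be of interest to decide whether Theorem 4(a) extends to $[0,1]$, and to find $\varepsilon(m_1,m_2)$ exactly.

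## References

Chakraborty S, Wong SWK (2018) On the circular correlation coefficients for bivariate von Mises distributions on a torus. arXiv:1804.08553

Dhakad BK, Jha J (2026) On modeling cylindrical data with a discrete circular component and its environmental applications. arXiv:2606.29041

Dhakad BK, Jha J, Mukherjee D (2026) Some bivariate distributions on a discrete torus with application to wind direction datasets. arXiv:2602.12842

Jammalamadaka SR, Kozubowski TJ (2004) New families of wrapped distributions for modeling skew circular data. Commun Stat Theory Methods 33:2059–2074

Jones MC, Pewsey A, Kato S (2015) On a class of circulas: copulas for circular distributions. Ann Inst Stat Math 67:843–862

Jupp PE, Mardia KV (1980) A general correlation coefficient for directional data and related regression problems. Biometrika 67:163–173

Lancaster HO (1958) The structure of bivariate distributions. Ann Math Stat 29:719–736

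Mardia KV, Sriram K (2023) Families of discrete circular distributions with some novel applications. Sankhyā A 85:1–42

## Appendix A Proof of Lemma 1

Each of $w_1$, $w_2$ and $Z$ lies in $(0,2)$. Hence

$$
\frac J{w_1w_2}=\frac1{w_1}+\frac1{w_2}+\frac2Z-2>0.
$$

Next,

$$
N=(U-a)^\top\big(I+\rho\,a^\perp(b^\perp)^\top\big)(V-b).\tag{6}
$$

The matrix in (6) is nonzero, and the base covariance matrices are nonsingular. Thus $N\neq0$ in $\mathcal H$, and so $\Phi\ne0$.

The marginals of $P_\rho$ are $w_1\mu/Z$ and $w_2\nu/Z$. For all $u,v\in\mathbb R^2$,

$$
c\,(u\cdot v)=(b\cdot u)(a\cdot v)+(a^\perp\cdot u)(b^\perp\cdot v).\tag{7}
$$

This gives $Z(1+\rho\,U\cdot V)-w_1w_2=\rho N$. Therefore, for $g\in\mathcal L_1$ and $h\in\mathcal L_2$,

$$
\operatorname{cov}_\rho(g,h)=\rho Z^{-2}E[Ngh].
$$

Choose bases $g_0=1,g_1,g_2$ of $\mathcal L_1$ and $h_0=1,h_1,h_2$ of $\mathcal L_2$ that are orthonormal for the two marginals. Then $R=\sum_{i,j}\operatorname{cov}_\rho(g_i,h_j)^2$. The functions $g_ih_j/Z$ form an orthonormal basis of $\mathcal H$ for the inner product on the left of (3). By Parseval's identity,

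$$
R=\rho^2Z^{-2}T,\qquad T=E[\Phi^2w_1w_2]=E[N\Phi].
$$

Now differentiate $T=2E[N\Phi]-E[\Phi^2w_1w_2]$ in $\rho$. The terms containing $\partial_\rho\Phi$ cancel by (3). Since $\partial_\rho N=\Lambda$ and $\rho\,\partial_\rho(w_1w_2)=2w_1w_2-w_1-w_2$, we obtain

$$
\rho T'=2\rho E[\Lambda\Phi]-2T+E[(w_1+w_2)\Phi^2].
$$

Finally, $R'=\rho Z^{-2}(2T/Z+\rho T')$ and $2/Z-2=-2\rho c/Z$. ∎

## Appendix B Proof of Lemma 2

(a) Since $ES_i=0$, we have $E[N\Lambda]=(\kappa+\rho)E[\Lambda^2]$. Taking $\Psi=\Lambda$ in (3) gives

$$
\mathcal D=E\big[J\Phi^2+2\rho\Lambda(1-tw_1w_2)\Phi\big]+2t\rho(\kappa+\rho)E[\Lambda^2].
$$

Because $J>0$, the first integrand is at least $-\rho^2\Lambda^2(1-tw_1w_2)^2/J$.

(b) Applying (4) in each variable and then (3), we get

$$
E[\Lambda\Phi]=E[f_1f_2\Phi w_1w_2]=E[Nf_1f_2]=x\cdot y+\rho\sigma_1\sigma_2 .
$$

By (7), $c\,(x\cdot y)=\sigma_1\sigma_2(\xi_1\xi_2+1)$. Hence $E[\Lambda\Phi]=\sigma_1\sigma_2n$, where $n=(Z+\xi_1\xi_2)/c$.

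By (4), this expectation also equals $E[\Phi f_1S_2w_1]$ and $E[\Phi S_1f_2w_2]$. The Cauchy–Schwarz inequality, applied to the three representations, gives

$$
E[\Phi^2w_1w_2]\ge\sigma_1\sigma_2n^2,\qquad E[\Phi^2(w_1+w_2)]\ge\sigma_1\sigma_2n^2\Big(\frac{\sigma_1}{ES_1^2}+\frac{\sigma_2}{ES_2^2}\Big).
$$

Applied to $ES_i^2=E[f_iS_iw_i]$, it gives

$$
\sigma_i/ES_i^2\ge1/\tilde Ew_i.\tag{8}
$$

If $\rho c<0$, the coefficient of $w_1w_2$ in $J$ is positive, so

$$
\mathcal D\ge\sigma_1\sigma_2\,n\Big\{\Big(\frac1{\tilde Ew_1}+\frac1{\tilde Ew_2}\Big)n-\frac{2\rho cn}Z+2\rho\Big\}.
$$

Substituting the value of $n$ proves the claim. ∎

## Appendix C Proof of Lemma 3

In this appendix, write $\gamma=\gamma_1$, $C=\cos\gamma$ and $d=4C^2-1=3-2v_0$.

For $0\le\zeta<m_1$, we have $\sum_{j\in\mathbb Z}q^{|\zeta+jm_1|}=(q^\zeta+q^{m_1-\zeta})/(1-q^{m_1})$. Thus we may take $U=e^{i\Theta}$ with $\Theta=2\gamma\zeta$, where $\zeta$ has mass proportional to $q^{|\zeta|}$ on a lattice $\epsilon+\mathbb Z$. The lemma is invariant under $\Theta\mapsto-\Theta$, so we assume $0\le\epsilon\le1/2$.

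Put $\omega=(2\epsilon-1)\gamma\in[-\gamma,0]$ and $Y=\Theta-\omega$. Summing geometric series, as Dhakad et al. (2026) do for their normalizing constants, we find

$$
Ee^{ikY}=\phi_kz_k,\qquad \phi_k=\Big(1+L\frac{\sin^2k\gamma}{\sin^2\gamma}\Big)^{-1},\qquad z_k=\cos k\gamma+i\eta\sin k\gamma,\tag{9}
$$

where

$$
\eta=\frac{1+q}{1-q}\cdot\frac{1-q^{1-2\epsilon}}{1+q^{1-2\epsilon}}\in[0,1].
$$

In particular, $\phi_1^{-1}=1+L$, $\phi_2^{-1}=1+4C^2L$ and $\phi_3^{-1}=1+d^2L$.

Let $B=1-|z_1|^2=(1-\eta^2)\sin^2\gamma$. The recursion $z_{k+1}=2Cz_k-z_{k-1}$ gives

$$
\bar z_1z_2=z_1-2CB,\qquad \bar z_1z_3=z_1^2-4C^2B.
$$

We have $a=e^{i\omega}\phi_1z_1$. Put $S=\hat a^\perp\cdot U$ and $F=|z_1|S=\operatorname{Im}(\bar z_1e^{iY})$. Expanding $F$ in exponentials yields

$$
\begin{aligned}
E[Fe^{iY}]&=\tfrac i2(z_1-\phi_2\bar z_1z_2)=iC\phi_2(2CLz_1+B),\\
E[F^2]&=C^2\phi_2\{2L(1-B)+B\},\\
E[F^2e^{iY}]&=\tfrac14(\phi_1|z_1|^2z_1-\phi_3\bar z_1^2z_3)
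=C^2\phi_3\{2L(1-B)\phi_1\cos(2\gamma)\,z_1+B\bar z_1\}.
\end{aligned}\tag{10}
$$

Also, $1-|a|=\phi_1(L+1-\sqrt{1-B})$. Consequently,

$$
\phi_1(L+B/2)\le1-|a|\le L+B,\qquad ES^2\ge C^2\phi_2(2L+B).\tag{11}
$$

(a) The numbers $z_1$ and $2CLz_1+B$ are nonzero, with arguments in $[0,\gamma]$. Adding $\omega$ puts these arguments in $[-\gamma,\gamma]$. The bounds on $1-|a|$ follow from (11).

(b) Here $\cos2\gamma\ge0$. By (10), $e^{-i\omega}\tilde EU$ is a nonnegative combination of $z_1$ and $\bar z_1$, which gives the sector. Since $|z_1|\ge\cos2\gamma$ and $\phi_1\ge\phi_2$, taking the component along $z_1$ gives

$$
\hat a\cdot\tilde EU\ge\frac{\phi_1\phi_3}{\phi_2}\cos^22\gamma\ge\phi_3\cos^22\gamma .
$$

The claim follows from $\sin^22\gamma\le4\gamma^2$ and $1-\phi_3\le9(1-\phi_1)\le9(1-|a|)$.

(c) We may take $v=1-\cos(Y-\gamma)$. On the support, either $v=0$ or $v\ge v_0$, so $\Pi\ge0$. Moreover,

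$$
d\,\Pi=2C^2v-\tfrac12\{1-\cos2(Y-\gamma)\}.
$$

Put $L_*=L+(1-\eta)\sin^2\gamma\le L+B$. By (9), $Ev=\phi_1L_*$ and $E[1-\cos2(Y-\gamma)]=4C^2\phi_2L_*$. Using $\phi_1-\phi_2=dL\phi_1\phi_2$ and then (11),

$$
E\Pi=2C^2\phi_1\phi_2LL_*\le2C^2\phi_1\phi_2(L+B/2)^2\le(1-|a|)ES^2.
$$

Since $S^2\le1$, we conclude that $\tilde E\Pi\le E\Pi/ES^2\le1-|a|$. ∎

## Appendix D Proof of Theorem 1

We show that $\mathcal D>0$ for $\rho\neq0$, and we may assume $a,b\ne0$. Both vectors lie on the line of symmetry, so $c\ne0$. Under reflection in this line, the functions $1$, $b\cdot U$ and $w_1$ are even, while $S_1$ is odd. Hence $f_1=S_1/\tilde Ew_1$ solves (4). It follows that $b\cdot x=0$, that is, $\xi_1=0$.

If $\rho c>0$, Lemma 2(b) gives $\rho E[\Lambda\Phi]=\rho\sigma_1\sigma_2Z/c>0$, so $\mathcal D>0$. If $\rho c<0$, the lower bound in Lemma 2(b) is positive. ∎

## Appendix E Proof of Theorem 2

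The hypothesis is equivalent to $-\rho_0\cos\gamma_1\cos\gamma_2>\cos(\gamma_1+\gamma_2)$. We can therefore choose $\omega_j\in(-\gamma_j,\gamma_j)$ with

$$
\cos(\omega_1-\omega_2)=-\rho_0\cos\gamma_1\cos\gamma_2 .
$$

Choose $\alpha$ and $\beta$ so that the supports of $\mu$ and $\nu$ contain the angles $\omega_1\pm\gamma_1$ and $\omega_2\pm\gamma_2$, respectively. Neither $\alpha$ nor $\beta$ is then an integer. Let $n_j$ be the unit vector with angle $\omega_j$, and let $\Sigma_\mu,\Sigma_\nu$ be the base covariance matrices.

Let $\epsilon\in(0,1/2]$ be the distance from $\alpha$ to $\mathbb Z$. As $q\to0$, the two points $\omega_1\pm\gamma_1$ have masses of exact orders $1$ and $q^{1-2\epsilon}$, in some order. The other points have total mass $O(q)$. At both of the two points, $n_1\cdot U=\cos\gamma_1$. Hence $a\cdot n_1\to\cos\gamma_1$ and

$$
\operatorname{var}_\mu(n_1\cdot U)=O(q)=o(\operatorname{tr}\Sigma_\mu).
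$$

Thus $\Sigma_\mu/\operatorname{tr}\Sigma_\mu\to n_1^\perp(n_1^\perp)^\top$. The same argument applies to $\nu$. By (6),

$$
\frac{E[N^2]}{\operatorname{tr}\Sigma_\mu\operatorname{tr}\Sigma_\nu}\to\{\cos(\omega_1-\omega_2)+\rho\cos\gamma_1\cos\gamma_2\}^2=(\rho-\rho_0)^2\cos^2\gamma_1\cos^2\gamma_2 .
$$

By (3), $E[N\Phi]$ is the maximum of $2E[N\Psi]-E[\Psi^2w_1w_2]$ over $\Psi\in\mathcal H$. Since $N\in\mathcal H$ and $(1-|\rho|)^2\le w_1w_2\le4$,

$$
\tfrac14E[N^2]\le E[N\Phi]\le(1-|\rho|)^{-2}E[N^2].
$$

Also, $1-|\rho|\le Z\le2$. The formula for $R$ in Lemma 1 now gives the limit. ∎

## Appendix F Proof of Theorem 3

We may assume $a,b\neq0$. The hypotheses give $\kappa\ge0$, $w_1,w_2\in[1/3,5/3]$ and $2\rho c/Z\le4/5$. By Lemma 2(a) with $t=3/4$, it suffices to show that

$$
\big(1-\tfrac34w_1w_2\big)^2<\tfrac32\big(w_1+w_2-\tfrac45w_1w_2\big)\qquad\text{on }[1/3,5/3]^2 .
$$

The left side minus the right side is symmetric and is convex in each variable, so three corners decide the matter. At $(1/3,1/3)$, $(1/3,5/3)$ and $(5/3,5/3)$, the inequality reads

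$$
\frac{121}{144}<\frac{13}{15},\qquad\frac{49}{144}<\frac73,\qquad\frac{169}{144}<\frac53,
$$

and all three are true. ∎

## Appendix G Proof of Theorem 4

(a) If $1/m_1+1/m_2\le1/2$, then $\kappa\ge0$ by (5), and Theorem 3 applies. Otherwise $\tan\gamma_1\tan\gamma_2>1$, so Theorem 2 applies to every small $\rho_0>0$. It gives parameters with $R(0)<R(\rho_0/2)$ and $R(\rho_0/2)>R(\rho_0)$.

(b) Let $0<\rho\le1$ and $p=|a||b|$. By (5), $\kappa/\rho\ge1/(\sqrt2\,p)$. By Lemma 2(a) with $t=1/4$, it suffices to prove that

$$
\tilde EG<1+\frac1{\sqrt2\,p},\qquad\text{where}\quad G=\frac{2(1-w_1w_2/4)^2}{J}.\tag{12}
$$

*A pointwise bound.* Put $e_i=1-w_i/2\in(0,1)$ and $\Delta=e_1+e_2-2e_1e_2$. Then

$$
J\ge w_1+w_2-w_1w_2=2\Delta=1-(w_1-1)(w_2-1)\ge1-p .
$$

Since $1-w_1w_2/4=\Delta+e_1e_2$, we get $G\le e_1+e_2+e_1^2e_2^2/\Delta$. We also have

$$
e_1e_2-2\Delta\le(3e_1-2)_+(3e_2-2)_+ .
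$$

Indeed, the left side equals $(3e_1-2)(3e_2-2)-4(1-e_1)(1-e_2)$, which settles the case $e_1,e_2\ge2/3$. It also equals $e_2(3e_1-2)-2e_1(1-e_2)$, so it is nonpositive if $e_1\le2/3$, and by symmetry if $e_2\le2/3$. With $\chi_i=e_i(3e_i-2)_+$, it follows that

$$
G\le e_1+e_2+2e_1e_2+\frac{2\chi_1\chi_2}{1-p}.\tag{13}
$$

*The first three terms.* By Lemma 3(a) and (b), $b\cdot\tilde EU\ge0$, because $2\gamma_1+\gamma_2<\pi/2$. Thus $\tilde Ee_1\le1/2$, and likewise $\tilde Ee_2\le1/2$. The first three terms of (13) therefore have total expectation at most $3/2$.

*The last term.* Let $\tau=(-\hat b\cdot U)_+$. Then $e_1\le(1+|b|\tau)/2$, so

$$
\chi_1\le\tfrac14|b|(1+\tau)(3\tau-1)_+ .
$$

Use the notation of Lemma 3(c), and let $X$ and $\theta$ be the angles of $U$ and $b$ measured from $u_0$. Then $|\theta|\le\gamma_1+\gamma_2\le\pi/4$. The expression $\sin|\theta|-\cos X\cos\theta$ increases with $|\theta|$ on this range, so

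$$
-\cos(X-\theta)\le\sin|\theta|-\cos X\cos\theta\le v/\sqrt2 .
$$

Hence $v\ge\sqrt2\,\tau$.

Suppose that $\tau>1/3$. Then $\sqrt2\,\tau>1-1/\sqrt2\ge v_0$, and

$$
\Pi\ge\frac{\sqrt2\tau(\sqrt2\tau-v_0)}{3-2v_0}\ge\frac{2\tau^2-(\sqrt2-1)\tau}{1+\sqrt2}\ge0.82\tau^2-0.18\tau .
$$

The second inequality holds because the preceding fraction decreases in $v_0$, as $2\sqrt2\tau<3$. Furthermore,

$$
\tfrac74(0.82\tau^2-0.18\tau)-\tfrac14(1+\tau)(3\tau-1)=0.685\tau^2-0.815\tau+0.25>0,
$$

since $0.815^2<0.685$. Thus $\chi_1\le\frac74|b|\Pi$. This also holds when $\tau\le1/3$, where $\chi_1=0$.

Lemma 3(c) now gives $\tilde E\chi_1\le\frac74(|b|-p)$, and likewise $\tilde E\chi_2\le\frac74(|a|-p)$. The numbers $|a|-p$ and $|b|-p$ have sum at most $1-p$, so their product is at most $(1-p)^2/4$. By (13),

$$
\tilde EG\le\tfrac32+\tfrac{49}{32}(1-p).
$$

Finally,

$$
p\Big\{\frac12+\frac{49}{32}(1-p)\Big\}\le\frac{4225}{6272}<\frac1{\sqrt2},
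$$

which proves (12). ∎

## Appendix H Proof of Theorem 5

Write $r=-\rho>0$. In both parts we must show that $\mathcal D>0$.

(a) The second assertion follows from the first because $Z\ge1+\rho$. Suppose that no constant $K$ makes the first assertion true. Then there is a sequence of grids and parameter values with

$$
\mathcal D\le0,\qquad\gamma^2=o(Z),\qquad\text{where }\gamma=\max(\gamma_1,\gamma_2).
$$

Since $Z\le2$, we have $\gamma\to0$. The angle between $a$ and $b$ is at most $2\gamma$, so eventually $c>0$. We claim that, along a subsequence,

$$
\tilde Ew_1=O(Z),\qquad\xi_1=o(\sqrt Z).\tag{14}
$$

The same argument gives the corresponding statements for $w_2$ and $\xi_2$ along a further subsequence. Then $\xi_1\xi_2=o(Z)$, and the lower bound in Lemma 2(b) is eventually positive. This is a contradiction, so it remains to prove (14).

Put $w_*=1-r|b|$. Then $w_1=w_*+r|b|(1-\hat b\cdot U)$ and

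$$
\max(w_*,\,1-|a|)\le Z\le w_*+(1-|a|)+2\gamma^2 .\tag{15}
$$

We have $1-\hat b\cdot U\le2(1-\hat a\cdot U)+4\gamma^2$. Lemma 3(b) and (15) therefore give $\tilde Ew_1=O(Z)$.

Let $f=f_1/|a|$, $S=\hat a^\perp\cdot U$, $Q=\hat a\cdot(U-a)$ and $\lambda=E[fQ]/E[fS]$. Resolving $\hat b$ along $\hat a$ and $\hat a^\perp$ shows that $|\xi_1|\le|\lambda|+2\gamma$. It is thus enough to prove $\lambda=o(\sqrt Z)$. After passing to a subsequence, one of two cases holds.

*Case 1: $1-|a|=o(Z)$.* By (15), $w_*\sim Z$, and by Lemma 3(a), $L=o(Z)$. The Cauchy–Schwarz inequality gives

$$
E[fQ]^2\le E[f^2w_1]\,\frac{EQ^2}{w_*}=E[fS]\,\frac{EQ^2}{w_*}.
$$

By (8), $E[fS]\ge ES^2/\tilde Ew_1$. Hence

$$
\lambda^2\le\frac{\tilde Ew_1}{w_*}\cdot\frac{EQ^2}{ES^2}.
$$

In the notation of Appendix C, $EQ^2+ES^2=1-|a|^2=\phi_1^2(2L+L^2+B)$. By (11),

$$
\frac{EQ^2}{ES^2}\le\frac{(1+L/2)(1+4L)}{\cos^2\gamma_1}-1=O(L+\gamma^2)=o(Z).
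$$

Thus $\lambda^2=o(Z)$.

*Case 2: $(1-|a|)/Z$ is bounded away from zero.* Put $h=\min(1,\sqrt L)$. Lemma 3(a) gives $h^2/2\le1-|a|\le h^2+\gamma^2$. So $h^2$ has the same order as $Z$, and $\gamma=o(h)$. By the definition of $L$, this forces $q\to1$.

Pass to a subsequence along which $L\to L_0\in[0,\infty]$ and both $r|b|$ and $w_*/h^2$ converge. Consider the basis

$$
\psi_0=1,\qquad\psi_1=S/h,\qquad\psi_2=(1-\hat a\cdot U)/h^2
$$

of $\mathcal L_1$, and the matrices $M=(E[\psi_i\psi_j])$ and $M_*=(h^{-2}E[\psi_i\psi_jw_1])$. Their limits are found as follows.

If $L_0>0$, then (9) gives $Ee^{ik\Theta}\to(1+L_0k^2)^{-1}$ for every integer $k\ne0$. So $\mu$ converges weakly to a symmetric wrapped Laplace law (Jammalamadaka and Kozubowski 2004), or to the uniform law if $L_0=\infty$. Both laws have full support. Moreover, $h$ has a positive limit, $\arg a\to0$, and $w_1$ converges uniformly to $1-r_0\cos\Theta$ for some $r_0\in[0,1]$.

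If $L_0=0$, then $r|b|\to1$ by (15). Put

$$
W=(\Theta-\arg a)/h=(1+o(1))(1-q)\zeta+o(1).
$$

This variable converges in law to the Laplace distribution with density $e^{-|t|}/2$. All its moments stay bounded, since $P(|\zeta|\ge j+1)\le q^j$ for integers $j\ge0$. As functions of $W$, the quantities $\psi_1$, $\psi_2$ and $w_1/h^2$ converge locally uniformly to $W$, $W^2/2$ and $w_0+W^2/2$, for some $w_0\ge0$. They are bounded by a fixed multiple of $1+W^2$, so the entries of $M$ and $M_*$ converge to the corresponding Laplace expectations.

In both situations the limit law is symmetric with full support, and the limit weight is even and almost everywhere positive. The limits of $\psi_0,\psi_1,\psi_2$ are linearly independent, and are even, odd and even, respectively. Hence $M$ and $M_*$ converge to positive definite matrices whose $(0,1)$ and $(2,1)$ entries vanish. The same is then true of $A=MM_*^{-1}M$.

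By (4), $E[f\psi_j]=A_{j1}/h$. Since $S=h\psi_1$ and $Q=-h^2(\psi_2-M_{02})$,

$$
\lambda=-h\,\frac{A_{21}-M_{02}A_{01}}{A_{11}}=o(h)=o(\sqrt Z).
$$

This proves (14), and hence (a).

(b) Here $\cos(\gamma_1+\gamma_2)\ge\cos(\pi/8)>0.92$. Put $u=0.92\,r|a||b|\le0.46$. Lemma 3(a) and (5) give $rc\ge u$ and $\kappa/r\ge0.84/u$. Therefore

$$
2\Big(\frac\kappa r-1\Big)J\ge\frac{2(0.84-u)}u(w_1+w_2)+\frac{4(0.84-u)}{1-u}w_1w_2\ge1.6(w_1+w_2)+2.8\,w_1w_2 .
$$

We have $w_1,w_2\in[1/2,3/2]$, and on this square the last expression exceeds $(1+w_1w_2)^2$. As in Appendix F, it suffices to check three corners, where the comparison reads $2.3>1.5625$, $5.3>3.0625$ and $11.1>10.5625$. Lemma 2(a) with $t=-1$ now gives $\mathcal D>0$. ∎
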